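\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{es}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title[Pursuit criteria under coordinate-wise integral constraints]
{Exact pursuit criteria under coordinate-wise integral constraints on
convex bodies and on planar convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a simple motion game in which several pursuers and one evader
are confined to a closed convex set, and each coordinate of each control has
its own quadratic integral constraint. For a compact convex set with
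nonempty interior in $\R^n$, $n\ge2$, we prove that pursuit can be completed
from every initial position if and only if it is impossible to assign two
coordinates to each pursuer so that, in every coordinate, the total resource
of the assigned pursuers is at most that of the evader. For $n=2$ this shows
that the sufficient condition of Alias, Ibragimov, Ferrara, Salimi and Monsi
is also necessary. For unbounded closed convex sets in the plane we obtain a
different necessary and sufficient condition, in terms of the recession
cone. Strategies are constructed for both sides. The pursuers may use the
past motion and the current control of the evader, while the evader uses
only the past motion.
\end{abstract}
\maketitle

\section{Introduction}

A basic question about a pursuit-evasion game is whether the pursuers can
force capture at all. Its systematic study goes back to Isaacs \cite{isa}.
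Under integral constraints each player has a finite resource to spend, and
one looks for an answer in terms of these resources.

Satimov, Rikhsiev and Khamdamov \cite{srk} treated linear games of many
pursuers whose total resource exceeds that of the evader. For simple motions
in a closed convex subset of $\R^n$, Ibragimov and Satimov \cite{is} proved
that all evaders can be captured if the pursuers have the larger total
resource. Evasion from many pursuers, without state constraints, was studied
by Ibragimov, Salimi and Amini \cite{isam}. In these papers a player has one
resource, which is shared by all coordinates.

Alias, Ibragimov, Ferrara, Salimi and Monsi \cite{aifsm} considered $m$
pursuers and one evader on a convex set in the plane, with a separate
resource for each coordinate:
$$
\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad
\int_0^\infty v_j^2\,dt\le\sigma_j^2 .
$$
Their theorem states that pursuit can be completed from every initial
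position if
\begin{equation}\label{old}
\rho_{1j}^2+\dots+\rho_{mj}^2>\sigma_j^2\quad\text{for some }j\in\{1,2\}.
\end{equation}
Its proof uses the diameter of the set, which is thus tacitly bounded.
Sufficient conditions of pursuit in the same planar game are also the
subject of \cite{fis}. Sufficient conditions of evasion under
coordinate-wise constraints, when the players are not confined, were
obtained by Ibragimov and Salleh \cite{isal}; see also \cite{isapf}. We know
of no earlier necessary and sufficient condition for the confined game, and
of no pursuit theorem for it in dimension greater than two.

Here we give a necessary and sufficient condition for pursuit from every
initial position on any \emph{convex body} (compact convex set with nonempty
interior) in any dimension $n\ge2$. The condition, stated in
Theorem~\ref{main}, does not depend on the body. For $n=2$ it is
\eqref{old}. For $n\ge3$ it is a packing condition, and already for $n=3$ it
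cannot be expressed through total resources. Theorem~\ref{unb} gives a
criterion for unbounded closed convex sets in the plane, where \eqref{old}
is in general not sufficient.

The main difficulty is to keep the pursuers in the set. A known device is to
let a fictitious pursuer move freely and to project it onto the set;
fictitious pursuers are used, for instance, in \cite{aji}. Projection does
not increase the total expenditure, but along a slanted boundary it
transfers expenditure from one coordinate to another, possibly to one with
no resource left. We project in weighted Euclidean norms and revise the
weights during the game, so that the accumulated excess stays arbitrarily
small in all coordinates at once.

The rule for the weights adapts the approachability argument of Blackwell
\cite{bla}, in the form known as regret matching \cite{hm}. As in
\cite{aifsm,is}, the pursuers act one at a time, and as in \cite{aifsm}, a
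pursuer sweeps along one coordinate while copying the evader in the rest.
Our evader combines small detours in the manner of Chernous'ko \cite{che}
with controls built from those of the pursuers, as in \cite{isam,isal}. The
use of a time lag comes from \cite{isal}.

\section{Statement of the problem}

Let $N\subset\R^n$, $n\ge2$, be a nonempty closed convex set. The pursuers
$x_1,\dots,x_m$ and the evader $y$ obey the equations
\begin{equation}\label{dyn}
\dot x_i=u_i,\quad x_i(0)=x_i^0\in N,\qquad
\dot y=v,\quad y(0)=y^0\in N .
\end{equation}
Positive numbers $\rho_{ij}$ and $\sigma_j$, $1\le i\le m$, $1\le j\le n$,
are given. Their squares are called \emph{resources}.

\begin{definition}
Measurable controls $u_i,v:[0,\infty)\to\R^n$ are admissible if the
corresponding trajectories stay in $N$ and
\begin{equation}\label{con}
\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad
\int_0^\infty v_j^2\,dt\le\sigma_j^2,\qquad j=1,\dots,n .
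\end{equation}
\end{definition}

\begin{definition}\label{pstr}
A strategy of the pursuers is a nonanticipative map from admissible controls
$v$ to admissible controls $(u_1,\dots,u_m)$. This means that controls which
agree almost everywhere on $[0,t]$ have images which agree almost everywhere
on $[0,t]$.
\end{definition}

In \cite{aifsm} a strategy is defined as a function of $(x_i,y,v)$, but the
strategies constructed there also use the time and earlier positions.
Definition~\ref{pstr} allows such information explicitly.

\begin{definition}
A strategy of the evader is a stepwise rule: at the time $t_l$, beginning
with $t_0=0$, the evader knows the motion on $[0,t_l]$ and chooses
$t_{l+1}>t_l$ and its control on $[t_l,t_{l+1})$. For all admissible
controls of the pursuers, the resulting control must be admissible and $t_l$
must tend to infinity.
\end{definition}

\begin{definition}
Pursuit can be completed from a given initial position if there are
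$T<\infty$ and a strategy of the pursuers under which, for every admissible
$v$, we have $x_i(t)=y(t)$ for some $i$ and some $t\le T$. Evasion is
possible if there is a strategy of the evader under which, for all
admissible $u_1,\dots,u_m$, we have $x_i(t)\ne y(t)$ for all $i$ and all
$t\ge0$.
\end{definition}

These outcomes exclude each other. Indeed, two opposing strategies generate
a play by induction on $l$: the control of the evader on $[0,t_{l+1})$,
continued by zero, is admissible and determines the controls of the pursuers
on that interval.

\begin{problem}
Characterize the resources for which pursuit can be completed in the game
\eqref{dyn}--\eqref{con} from every initial position.
\end{problem}

\section{Main result}

An \emph{assignment} is a sequence $A_1,\dots,A_m$ of two-element subsets of
$\{1,\dots,n\}$. We call it \emph{feasible} if
\begin{equation}\label{feas}
\sum_{i:\,j\in A_i}\rho_{ij}^2\le\sigma_j^2,\qquad j=1,\dots,n .
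\end{equation}
A coordinate $j$ is \emph{tight} if equality holds for it in \eqref{feas}.

\begin{theorem}\label{main}
Let $N\subset\R^n$, $n\ge2$, be a compact convex set with nonempty interior.
Pursuit can be completed from every initial position if and only if no
assignment is feasible. More precisely:
\begin{enumerate}
\item[(a)] If no assignment is feasible, pursuit can be completed within a
time that does not depend on the initial position.
\item[(b)] Let $A_1,\dots,A_m$ be feasible and let $x_i^0\ne y^0$ for all
$i$. Suppose that either no coordinate is tight, or $y^0\in\inte N$ and
$x_{ij}^0\ne y_j^0$ for all $i$ and all tight $j\in A_i$. Then evasion is
possible, and the evader can stay in any prescribed neighbourhood of $y^0$.
\end{enumerate}
\end{theorem}

Thus either the pursuers win from every position, or the evader wins from
almost every position. For $n=2$ the only assignment is $A_i=\{1,2\}$, and
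it is infeasible exactly when \eqref{old} holds.

Let $C=\{c:\ N+\lambda c\subset N\text{ for all }\lambda\ge0\}$ be the
recession cone of $N$. By \cite[Theorems 8.1, 8.2 and 8.4]{roc}, it is a
closed convex cone, it consists of all limits of sequences $z_s/\lambda_s$
with $z_s\in N$ and $\lambda_s\to\infty$, and it equals $\{0\}$ exactly when
$N$ is bounded.

\begin{theorem}\label{unb}
Let $N\subset\R^2$ be an unbounded closed convex set. Pursuit can be
completed from every initial position if and only if there are no vectors
$c_1,\dots,c_m\in C$ such that
\begin{equation}\label{feas2}
\max_{j=1,2}\frac{|c_{ij}|}{\rho_{ij}}\ge1\quad(1\le i\le m),\qquad
\sum_{i=1}^m c_{ij}^2\le\sigma_j^2\quad(j=1,2).
\end{equation}
If such vectors exist, evasion is possible from some initial position.
\end{theorem}

Inequalities between vectors are understood coordinate-wise. We write
$\one=(1,\dots,1)$, $\|e\|=\sum_j|e_j|$ and $c^{[2]}=(c_1^2,\dots,c_n^2)$,
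and $|\cdot|$ is the Euclidean norm. The \emph{expenditure} of an absolutely
continuous path $\xi$ on an interval is the vector $\int\dot\xi^{[2]}dt$.
Put $S=\sum_j\sigma_j^2$, and let $K$ be the convex hull of
$\{c^{[2]}:c\in C\}$. It is a convex cone, and $K=\{0\}$ if $N$ is bounded.

\subsection{Weighted projections}

For a vector $w$ with positive coordinates, let $P_w:\R^n\to N$ be the
nearest point map for the norm $(\sum_jw_jz_j^2)^{1/2}$. It fixes the points
of $N$ and is $1$-Lipschitz in this norm. Hence, if $\xi$ has expenditure
$e$, then $P_w\xi$ is absolutely continuous and its expenditure $f$
satisfies
\begin{equation}\label{proj}
w\cdot f\le w\cdot e .
\end{equation}
The first lemma turns this one inequality into $n$ approximate ones. We
write $d^+=\max(d,0)$.

\begin{lemma}\label{bal}
Given $B,\eps>0$, put $\eta=\eps^2/(4B)$, $\kappa=1+\eps/\eta$ and
$\delta_0=\eta/\kappa^2$. Let $\xi^1,\xi^2,\dots$ be finitely many
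absolutely continuous paths in $\R^n$ whose expenditures $e^l$ satisfy
$\|e^l\|\le\delta_0$ and $\sum_l\|e^l\|\le B$. Starting from $D^0=0$, define
\begin{equation}\label{weights}
w^l_j=\eta+(D^{l-1}_j)^+,\qquad D^l=D^{l-1}+f^l-e^l,
\end{equation}
where $f^l$ is the expenditure of $P_{w^l}\xi^l$. Then $D^l\le\eps\one$ for
every $l$.
\end{lemma}

\begin{proof}
Suppose that $D^s\le\eps\one$ for $s<l$. For $s\le l$ the coordinates of
$w^s$ then lie in $[\eta,\eta+\eps]$, so \eqref{proj} gives
$\|f^s\|\le\kappa\|e^s\|$. The function
$$
\Phi(D)=\sum_j\Bigl(\eta D_j+\tfrac12(D_j^+)^2\Bigr)
$$
has a $1$-Lipschitz gradient, and $\nabla\Phi(D^{s-1})=w^s$. Using
\eqref{proj} and $e^s,f^s\ge0$, we get
\begin{align*}
\Phi(D^s)-\Phi(D^{s-1})&\le w^s\cdot(f^s-e^s)+\tfrac12|f^s-e^s|^2\\
&\le\tfrac12\bigl(\|f^s\|^2+\|e^s\|^2\bigr)
\le\kappa^2\|e^s\|^2\le\eta\|e^s\| .
\end{align*}
Thus $\Phi(D^l)\le\eta B$. Since $\sum_jD^l_j\ge-B$, it follows that
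$\sum_j((D^l_j)^+)^2\le4\eta B=\eps^2$.
\end{proof}

\subsection{The strategy of one pursuer}

A pursuer $x$, with control $u$, will play in consecutive \emph{rounds}.
Before each round it names a \emph{free} coordinate, by any rule based on
the past. In the next lemma the evader uses an arbitrary admissible control,
and the resources of the pursuer are disregarded.

\begin{lemma}\label{rounds}
Let $N$ be closed and convex, $0<\eps<1$ and $R>0$. There are $T<\infty$ and
a nonanticipative way of playing rounds in $N$ such that a pursuer who
begins at a time $t_*$ with $|x(t_*)|,|y(t_*)|\le R$ captures the evader by
the time $t_*+T$, whichever free coordinates it names. Moreover, at the
start of round $l$ the past determines vectors $Q^l\in K$ and $H^l\ge0$,
with $Q^1=H^1=0$, such that:
\begin{enumerate}
\item[(i)] $0\le H^{l+1}-H^l\le\eps\one$, and $H^{l+1}_k=H^l_k$ if $k$ is
free in round $l$;
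\item[(ii)] the expenditure of the evader from $t_*$ to the start of round
$l$ is at least $Q^l+H^l-\eps\one$;
\item[(iii)] the expenditure of the pursuer from $t_*$ to the end of round
$l$ is at most $Q^l+H^l+5\eps\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} Take $B=2S+2$ in Lemma~\ref{bal}, and put
$$
\delta=\min\{\eps,\delta_0/6\},\qquad \gamma=\frac{\eps\delta}{S+1},\qquad
p=\lfloor S/\gamma\rfloor+1 .
$$
Choose $\zeta\in(0,\delta]$ with
\begin{equation}\label{zeta}
2\sqrt{(2S+1)p\zeta}+p\zeta\le\eps .
\end{equation}
Let $R_1=R$. For $l=1,\dots,p$ put $L_l=8R_l^2/\zeta$ and
$R_l'=R_l+\sqrt{SL_l}$. Choose $L_l'\ge8(R_l')^2/\zeta$ so large that
\begin{equation}\label{rec}
\dist(c^{[2]},K)<\eps/p
\end{equation}
whenever $|c|\le1$ and $y'+\lambda c\in N$ for some $|y'|\le R_l'$ and
$\lambda\ge\sqrt{L_l'}$. This is possible: otherwise a sequence of vectors
$c$ violating \eqref{rec}, with $\lambda\to\infty$, would have a limit
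point, and that point would belong to $C$. Finally, put
$$
R_{l+1}=R_l+\sqrt{(B+n)(L_l+L_l')},\qquad T=\sum_{l=1}^p(L_l+L_l').
$$

\emph{Step 2: a round.} Suppose that round $l\le p$ starts at a time $t_0$
with $|x(t_0)|,|y(t_0)|\le R_l$, and let $k$ be its free coordinate. Put
$t_1=t_0+L_l$ and $t_2=t_1+L_l'$. A fictitious pursuer starts at
$\xi(t_0)=x(t_0)$ and moves with velocity $\dot\xi=a+b$. For $j\ne k$, and
with $z=y_k(t_1)-x_k(t_0)$, the two terms are given by
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
 & a_j & b_j & a_k & b_k\\ \hline
t_0\le t<t_1 & v_j & (y_j(t_0)-x_j(t_0))/L_l & 0 & 0\\
t_1\le t\le t_2 & v_j & 0 & \sgn(z)\sqrt{\gamma/L_l'} & z/L_l'
\end{array}
$$
The real pursuer follows $x(t)=P_{w^l}\xi(t)$, where $w^l$ is computed from
the earlier rounds by \eqref{weights}. Since $\xi(t_0)\in N$, the change of
weights causes no jump. The position $x(t)$ depends only on the motion up to
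the time $t$.

The round ends as soon as $x(t)=y(t)$, or $\int_{t_0}^t|v|^2=\delta$, or
$t=t_2$. A round without capture is called \emph{full} if it ends at $t_2$,
and \emph{interrupted} otherwise.

\emph{Step 3: the cost of projecting.} In one round
$\int|a|^2\le\delta+\gamma\le2\delta$. Also $\int|b|^2\le\zeta$, because
$|y(t_0)-x(t_0)|\le2R_l$ and $|z|\le2R_l'$. Hence
$\int|\dot\xi|^2\le6\delta\le\delta_0$. Over the rounds $1,\dots,l$ together
we have $\int|a|^2\le S+p\gamma\le2S+1$ and $\int|b|^2\le p\zeta$. By
Minkowski's inequality and \eqref{zeta}, over these rounds
$$
\int|\dot\xi|^2\le B,\qquad \int\dot\xi^{[2]}\le\int a^{[2]}+\eps\one .
$$
So Lemma~\ref{bal} applies, and gives
\begin{equation}\label{real}
\int u^{[2]}\le\int\dot\xi^{[2]}+\eps\one\le\int a^{[2]}+2\eps\one .
\end{equation}
In particular $\int|u|^2\le B+n$. Therefore $|x|,|y|\le R_{l+1}$ at the end
of round $l$, and the construction can be continued.

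\emph{Step 4: rounds without capture.} Let $V$ be the expenditure of the
evader in such a round, so that $\|V\|\le\delta$.

Suppose that the round is full. On $[t_1,t_2]$ we have $\xi_j=y_j$ for all
$j\ne k$. The equality $\xi=y$ would give $x=P_{w^l}y=y$, so $y_k-\xi_k$
does not vanish on this interval. With $d=y(t_2)-y(t_1)$, its values at the
endpoints are $z$ and $d_k-\sgn(z)\sqrt{\gamma L_l'}$. They have the same
sign, and so $|d_k|>\sqrt{\gamma L_l'}$. Put
$$
\lambda=|d_k|/\sqrt\gamma>\sqrt{L_l'},\qquad c=d/\lambda,\qquad q=c^{[2]}.
$$
Then $q_k=\gamma$, and $q\le d^{[2]}/L_l'\le V$ by the Cauchy--Schwarz
inequality. In particular $|c|\le1$. Since $y(t_1)+\lambda c\in N$ and
$|y(t_1)|\le R_l'$, by \eqref{rec} there is $\hat q\in K$ with
$|q-\hat q|\le\eps/p$. We fix one such $\hat q$ for each $q$ in advance.

For an interrupted round put $q=\hat q=0$. In both cases define $h_k=0$ and
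$h_j=V_j-q_j$ for $j\ne k$, and set
$$
Q^{l+1}=Q^l+\hat q,\qquad H^{l+1}=H^l+h .
$$

\emph{Step 5: conclusion.} We have $0\le h\le\delta\one$, which gives (i).
We also have $q+h\le V$, and the sum of the vectors $q$ over the rounds
before round $l$ differs from $Q^l$ by at most $\eps$. This gives (ii).

The integral of $a^{[2]}$ equals $q+h$ in a full round, and is at most
$q+h+\gamma\one$ in an interrupted round. There are at most $S/\delta$
interrupted rounds, and $\gamma S/\delta\le\eps$. In round $l$ itself the
integral is at most $\delta\one$. Thus over the rounds $1,\dots,l$ we have
$\int a^{[2]}\le Q^l+H^l+3\eps\one$, and (iii) follows from \eqref{real}.

Finally, $\|V\|\ge\gamma$ in every round without capture. As $p\gamma>S$,
one of the first $p$ rounds ends in capture.
\end{proof}

\subsection{Pursuit on a convex body}

\begin{proof}[Proof of Theorem \ref{main}(a)]
There are finitely many assignments and none is feasible. So we can choose
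$\eps\in(0,1)$, with $6\eps<\min\rho_{ij}^2$, such that every assignment
satisfies
\begin{equation}\label{gap}
\sum_{i:\,j\in A_i}\rho_{ij}^2>\sigma_j^2+7m\eps\quad\text{for some }j .
\end{equation}
Apply Lemma~\ref{rounds} with $R=\max_{z\in N}|z|$. Here $K=\{0\}$, and so
$Q^l=0$.

The pursuers play in the order $1,\dots,m$. Those who are not playing stand
still, and everyone stops after a capture. Before round $l$ of pursuer $i$,
call the coordinate $j$ \emph{exhausted} if $H_j^l\ge\rho_{ij}^2-6\eps$. The
pursuer acts as follows.
\begin{itemize}
\item If no coordinate is exhausted, it names the first coordinate free.
\item If exactly one is exhausted, it names that one free.
\item If at least two are exhausted, it retires and the next pursuer begins.
\end{itemize}
By (i), an exhausted coordinate of $H$ never grows, and any other grows by
at most $\eps$ in a round. Hence $H_j^l\le\rho_{ij}^2-5\eps$ for all $j$ and
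$l$, and by (iii) the control of pursuer $i$ is admissible.

Within time $T$ from its start, pursuer $i$ either captures the evader or
retires. In the second case let $A_i$ consist of two exhausted coordinates.
By (ii), during the turn of this pursuer the evader has spent at least
$\rho_{ij}^2-7\eps$ in each coordinate $j\in A_i$. The turns do not overlap.
If all pursuers retired, we would therefore have
$$
\sigma_j^2\ge\sum_{i:\,j\in A_i}(\rho_{ij}^2-7\eps)\quad\text{for all }j,
$$
contrary to \eqref{gap}. So capture occurs by the time $mT$.
\end{proof}

\subsection{Evasion on a convex body}

Fix an assignment. The next lemma shows that on a finite time interval the
evader can avoid capture almost without leaving its place, and that it needs
to match pursuer $i$ only in the coordinates of $A_i$. The set $N$ and the
resources of the evader play no part in it.

\begin{lemma}\label{dodge}
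Let $I\subset\{1,\dots,m\}$, $J=\bigcup_{i\in I}A_i$ and $\tau,r,\theta>0$.
Suppose that $x_i(0)\ne y(0)$ for $i\in I$. The evader has a stepwise rule
on $[0,\tau]$, with finitely many steps, such that for all controls of the
pursuers satisfying \eqref{con}:
\begin{enumerate}
\item[(i)] $|y(t)-y(0)|\le r$ and $y(t)\ne x_i(t)$ for $i\in I$ and
$t\in[0,\tau]$;
\item[(ii)] $v_j=0$ for $j\notin J$, and for $j\in J$
$$
\int_0^\tau v_j^2\,dt\le
\sum_{i\in I:\,j\in A_i}\int_0^\tau u_{ij}^2\,dt+\theta .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha>0$ put
$$
F_j(t)=\alpha+\Bigl(\sum_{i\in I:\,j\in A_i}u_{ij}^2(t)\Bigr)^{1/2}
\quad(j\in J),\qquad F_j=0\quad(j\notin J).
$$
By Minkowski's inequality and \eqref{con}, we can fix $\alpha$,
independently of the controls, so small that the inequalities
$|v_j|\le F_j$ imply (ii). Put
$M=(\sum_{i,j}\rho_{ij}^2)^{1/2}+\alpha\sqrt{n\tau}$. The norms of $F$ and
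of each $u_i$ in $L^2(0,\tau)$ are at most $M$. So every path considered
below moves by at most $M\sqrt s$ in time $s$.

We first let the evader see the current controls, and prove the following
claim by induction on the size of $I'$.

\smallskip
\emph{For every $I'\subset I$ and $r>0$ there are $\mu>0$ and a
nonanticipative reply $u\mapsto v$ such that, for all controls satisfying
\eqref{con}, on $[0,\tau]$ we have $|v_j|\le F_j$ for all $j$,
$|y-y(0)|\le r$, and $|y-x_i|\ge\mu$ for all $i\in I'$.}
\smallskip

For $I'=\emptyset$ take $v=0$ and $\mu=1$. Let $\bar y$ be the path given by
the claim for $I'$ and $r/2$, with constant $\bar\mu$. We add a pursuer
$i\in I\setminus I'$, with $A_i=\{j,k\}$. Only the coordinates $j$ and $k$
of $\bar y$ will be changed, each by at most $\beta=\min(r,\bar\mu)/4$. The
new path $y$ will then stay within $r$ of $y(0)$, and at distance at least
$\bar\mu/2$ from the pursuers of $I'$.

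\emph{Coordinate $j$.} Divide $[0,\tau]$ into $p$ equal intervals, where
$2M\sqrt{\tau/p}\le\beta$. On each of them take $v_j=F_j$ if
$y_j\le\bar y_j$ at its left endpoint, and $v_j=-F_j$ otherwise. The
difference $y_j-\bar y_j$ is nondecreasing in the first case and
nonincreasing in the second, and it changes by at most $\beta$ on the
interval. Hence $|y_j-\bar y_j|\le\beta$ on $[0,\tau]$.

On each of the $p$ intervals, the derivative of $y_j-x_{ij}$ has constant
sign and modulus at least $\alpha$. Therefore, for $a>0$, the set
$$
G=\{t\in[0,\tau]:\ |y_j(t)-x_{ij}(t)|\le a\}
$$
is a union of at most $p$ closed intervals, of total length at most
$2ap/\alpha$. Fix $a\le|y(0)-x_i(0)|$ with $2M\sqrt{2ap/\alpha}\le\beta$.

\emph{Coordinate $k$.} Outside $G$ take $v_k=\dot{\bar y}_k$. On a component
$[t',t'']$ of $G$ take $v_k=F_k$ if $y_k(t')\ge x_{ik}(t')$, and $v_k=-F_k$
otherwise. This rule is nonanticipative, and
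$|y_k-\bar y_k|\le2\int_GF_k\,dt\le\beta$.

Outside $G$ we have $|y-x_i|>a$. At the left endpoint of a component,
$|y(t')-x_i(t')|\ge a$; this follows from continuity if $t'>0$, and from the
choice of $a$ if $t'=0$. On the component, $|y_k-x_{ik}|$ grows at rate at
least $\alpha$. Thus at a time $t'+s\le t''$
$$
|y-x_i|\ge\max\{a-2M\sqrt s,\ \alpha s\}
\ge\min\Bigl\{\frac a2,\ \frac{\alpha a^2}{16M^2}\Bigr\}.
$$
None of the constants depends on the controls, so the claim is proved.

Now take $I'=I$, and choose $h>0$ such that $\tau/h$ is an integer and
$M\sqrt h<\mu$. Apply the reply to the delayed paths
$\tilde x_i(t)=x_i((t-h)^+)$. The control on $[lh,(l+1)h)$ is then
determined by the motion on $[0,lh]$, so the rule is stepwise. Delay does
not increase expenditures, so (ii) holds. Since
$|\tilde x_i-x_i|\le M\sqrt h<\mu$, (i) holds as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
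Suppose first that $y^0\in\inte N$. Take $r>0$ such that the closed ball of
radius $r$ about $y^0$ lies in $N$ and in the prescribed neighbourhood.
Choose $\tau>0$ with
\begin{equation}\label{tau}
\rho_{ij}\sqrt\tau<|x_{ij}^0-y_j^0|
\quad\text{for all $i$ and all tight }j\in A_i .
\end{equation}
Define the \emph{reserve} of coordinate $j$ at the time $l\tau$ by
$$
\Delta_j^l=\sigma_j^2-\int_0^{l\tau}v_j^2\,dt
-\sum_{i:\,j\in A_i}\Bigl(\rho_{ij}^2-\int_0^{l\tau}u_{ij}^2\,dt\Bigr).
$$
By feasibility, $\Delta_j^0\ge0$. On $[l\tau,(l+1)\tau]$ the evader applies
Lemma~\ref{dodge} to the set
$$
I_l=\{i:\ \Delta_j^l>0\text{ for both }j\in A_i\},
$$
with radius $2^{-l-1}r$ and with $\theta$ smaller than every positive
reserve $\Delta_j^l$.

By (ii), a positive reserve stays positive. If $\Delta_j^l=0$, then $v_j=0$
on this interval, and $\Delta_j^{l+1}$ is the amount spent on it, in
coordinate $j$, by the pursuers with $j\in A_i$. Hence all reserves remain
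nonnegative, which implies $\int_0^{l\tau}v_j^2\,dt\le\sigma_j^2$. The
evader also stays within $r$ of $y^0$.

The lemma excludes capture by the pursuers of $I_l$. Let $i\notin I_l$, and
take $j\in A_i$ with $\Delta_j^l=0$. Then $\Delta_j^0=\dots=\Delta_j^l=0$.
Consequently $j$ is tight, $x_{ij}(l\tau)=x_{ij}^0$, and $y_j=y_j^0$ on
$[0,(l+1)\tau]$. By \eqref{tau}, $x_{ij}\ne y_j$ on $[l\tau,(l+1)\tau]$. So
there is no capture on this interval, and the construction continues for all
$l$. It gives an admissible control and evasion for all time.

It remains to consider $y^0\in\partial N$ when no coordinate is tight.
Choose $t'>0$ so small that no pursuer can cover the distance
$\frac12\min_i|x_i^0-y^0|$ in time $t'$. On $[0,t']$ let the evader move
with a small constant velocity towards an interior point of $N$. If the
velocity is small enough, the evader is not captured, it stays in the
interior of the prescribed neighbourhood, and \eqref{feas} remains strict
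for its remaining resources. Since $y(t')\in\inte N$, the first case applies
from the time $t'$ on.
\end{proof}

Positions with $y^0\in\inte N$ and $x_{ij}^0\ne y_j^0$ for all $i,j$ exist.
So (a) and (b) together give the equivalence in Theorem~\ref{main}.

\subsection{Unbounded sets in the plane}

\begin{lemma}\label{cone}
Let $C\ne\{0\}$ be a closed convex cone in $\R^2$. After a suitable change
of signs of the coordinates, the map $c\mapsto c^{[2]}$ is a bijection of
$C_+=C\cap[0,\infty)^2$ onto $K$. Moreover, $K$ is closed.
\end{lemma}

\begin{proof}
We first find a closed quadrant whose intersection with $C$ has the same
image as $C$. This is clear if $C$ is a line, lies in a quadrant, or
contains a quadrant. Otherwise $C$ contains exactly one coordinate half-axis
and is the union of two acute sectors, one on each side of it. In that case
take the quadrant containing the wider sector.

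Change signs so that the chosen quadrant is $[0,\infty)^2$. Squaring the
coordinates maps the sector of this quadrant with slopes in
$[s,s']\subset[0,\infty]$ bijectively onto the sector with slopes in
$[s^2,(s')^2]$. Thus the image of $C$ is already closed and convex, and
equals $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unb}]
Changes of sign do not affect \eqref{con}, so we use the coordinates of
Lemma~\ref{cone}.

\emph{Evasion.} Suppose that \eqref{feas2} holds. By the lemma we may take
$c_i\in C_+$. Choose $k_i$ with $c_{ik_i}\ge\rho_{ik_i}$. Put all pursuers
at one point $z\in N$, and let $y^0=z+\sum_ic_i\in N$. Fix $h\in(0,1)$,
extend the controls $u_i$ by zero to negative times, and set
$$
v_j(t)=\Bigl(\sum_{i=1}^m c_{ij}^2\,
\frac{u_{ik_i}^2(t-h)}{\rho_{ik_i}^2}\Bigr)^{1/2},\qquad j=1,2 .
$$
This is a stepwise rule with step $h$. We have $v\ge0$ and $v^{[2]}\in K$,
so $v\in C_+$ and $y(t)\in y^0+C\subset N$. Also
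$\int_0^\infty v_j^2\,dt\le\sum_ic_{ij}^2\le\sigma_j^2$. Finally,
$v_{k_i}(t)\ge|u_{ik_i}(t-h)|$, and hence for all $t$
$$
y_{k_i}(t)-x_{ik_i}(t)\ge c_{ik_i}-\rho_{ik_i}\sqrt h>0 .
$$

\emph{Pursuit.} Suppose that \eqref{feas2} has no solution in $C$. Then
there is $\eps\in(0,1)$, with $6\eps<\min\rho_{ij}^2$, for which no
$q_1,\dots,q_m\in K$ satisfy
\begin{equation}\label{gap2}
\max_j\,(q_{ij}-\rho_{ij}^2)\ge-6\eps\ \text{ for all }i,\qquad
\sum_iq_{ij}\le\sigma_j^2+m\eps\ \text{ for all }j .
\end{equation}
Indeed, solutions of \eqref{gap2} are bounded, and by Lemma~\ref{cone} a
limit point as $\eps\to0$ would give a solution of \eqref{feas2}.

The pursuers again play in turn, using Lemma~\ref{rounds}. A waiting pursuer
is at its initial position, and $|y(t)|\le|y^0|+\sqrt{St}$. So a bound on
the starting time of a turn gives a value of $R$ for it, and hence a bound
on its length. By induction all turns end within a time that does not depend
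on $v$.

Fix $g\in K\setminus\{0\}$ and put $\theta(H)=\min\{H_j/g_j:\ g_j>0\}$.
Pursuer $i$ retires before round $l$ if $Q_j^l+H_j^l>\rho_{ij}^2-5\eps$ for
some $j$. By Lemma~\ref{rounds}(iii), this makes its control admissible.
Otherwise it takes a coordinate $j$ attaining the minimum in $\theta(H^l)$,
and names the other coordinate free. Then for all $l$
$$
0\le H^l-\theta(H^l)g\le\eps\one .
$$
This follows by induction. Before the round, the difference vanishes in
coordinate $j$. During the round $H_j$ grows by at most $\eps$, the other
coordinate of $H$ is unchanged, and $\theta(H)$ does not decrease.

If pursuer $i$ retires before round $l$, put $q_i=Q^l+\theta(H^l)g\in K$.
Then $q_{ij}>\rho_{ij}^2-6\eps$ for some $j$. By Lemma~\ref{rounds}(ii), the
evader has spent at least $q_i-\eps\one$ during this turn. If all pursuers
retired, the vectors $q_i$ would satisfy \eqref{gap2}. Hence one of the
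pursuers captures the evader.
\end{proof}

\section{Discussion and conclusion}

Theorems \ref{main} and \ref{unb} solve Problem~1 for all convex bodies in
$\R^n$, $n\ge2$, and for all unbounded closed convex sets in the plane. The
only other nonempty closed convex sets in the plane are points and segments.
On a segment one pursuer always wins, by travelling slowly to one end and
then to the other. The planar problem of \cite{aifsm} is therefore answered
for every closed convex set.

Each side needs little information. A pursuer works with the time, the
positions of the evader and its fictitious counterpart, and the accumulated
expenditures. From the other pursuers it needs only the signal to begin. The
evader observes the pursuers with a positive lag, so the evasion results
hold even against pursuers who know its current control.

We have not treated unbounded sets in dimension $n\ge3$, and our pursuit
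times are not claimed to be optimal. When a criterion fails, we have not in
general classified all initial positions. Some restriction on the position
is needed in Theorem~\ref{main}(b). For instance, on the square $[0,1]^2$ a
single pursuer with $\rho_{1j}=\sigma_j$ and $x_{11}^0=y_1^0$ wins by
copying $v_1$ and moving slowly towards the evader in the second coordinate.

In the examples below, ``the pursuers win'' means that pursuit can be
completed from every initial position.

\begin{es}
Let $N$ be a convex body. A single pursuer wins if and only if
$\rho_{1j}>\sigma_j$ for at least $n-1$ coordinates $j$. More generally, let
the pursuers be identical, $\rho_{ij}=\rho_j$, and put
$\nu_j=\lfloor\sigma_j^2/\rho_j^2\rfloor$. The least number of pursuers who
win is
$$
1+\min\Bigl\{\Bigl\lfloor\tfrac12\sum_j\nu_j\Bigr\rfloor,\
\sum_j\nu_j-\max_j\nu_j\Bigr\}.
$$
Indeed, a feasible assignment uses $j$ at most $\min(\nu_j,m)$ times, so it
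requires $\sum_j\min(\nu_j,m)\ge2m$. Conversely, under this inequality, list
each $j$ consecutively $\min(\nu_j,m)$ times, and let $A_i$ consist of the
entries in places $i$ and $i+m$. Considering the cases where none, one, or
more of the $\nu_j$ exceed $m$, we see that the inequality holds exactly
when $2m\le\sum_j\nu_j$ and $m\le\sum_j\nu_j-\max_j\nu_j$.
\end{es}

\begin{es}
Let $N$ be a convex body in $\R^3$, and let all $\sigma_j^2=5/2$. One
pursuer with all $\rho_{1j}^2=3$ wins. Three pursuers with all
$\rho_{ij}^2=1$ have the same total resources, which exceed those of the
evader in every coordinate. Yet the assignment $\{1,2\},\{2,3\},\{1,3\}$ is
feasible and has no tight coordinate, so the evader escapes them from every
position with $x_i^0\ne y^0$ for all $i$.
\end{es}

\begin{es}
Let $a_1,\dots,a_m$ be positive integers with sum $2b$. For $n=3$ put
$$
(\rho_{i1}^2,\rho_{i2}^2,\rho_{i3}^2)=(a_i,a_i,1),\qquad
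(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(b,b,m).
$$
Every $A_i$ contains $1$ or $2$. It follows that a feasible assignment
exists exactly when some of the $a_i$ sum to $b$. This is the NP-complete
partition problem \cite{kar}. So on any fixed convex body in $\R^3$,
deciding from rational resources whether the pursuers win is coNP-complete.
\end{es}

\begin{es}
On the strip $N=\R\times[-1,1]$, Theorem~\ref{unb} shows that the pursuers
win if and only if $\sum_i\rho_{i1}^2>\sigma_1^2$. An advantage in the
second coordinate does not help, so \eqref{old} is not sufficient without
boundedness. On a quadrant, a half-plane or the whole plane we have
$K=[0,\infty)^2$. There the pursuers win if and only if they cannot be
divided into two groups $I_1,I_2$, possibly empty, with
$\sum_{i\in I_j}\rho_{ij}^2\le\sigma_j^2$ for $j=1,2$.
\end{es}

\end{document}
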